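\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\E}{\mathbb{E}}
\newcommand*{\PP}{\mathbb{P}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\CC}{\mathbb{C}}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\N}{\mathbb{N}}
\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\cX}{\mathcal{X}}
\newcommand*{\cY}{\mathcal{Y}}
\newcommand*{\cZ}{\mathcal{Z}}
\newcommand*{\ee}{\mathrm{e}}
\newcommand*{\ii}{\mathrm{i}}
\newcommand*{\di}{\mathrm{d}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\tr}{\mathrm{tr}\,}
\newcommand*{\diag}{\mathrm{diag}}
\newcommand*{\trans}{\mathsf{T}}

\allowdisplaybreaks
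\title{Dimension-free generalisation bounds from the\\ effective dimension of quantum neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effective dimension is meant to count only those parameters of a model that matter. The generalisation bound of Abbas et al., however, requires a full rank Fisher information matrix with a Lipschitz logarithm, and it contains a constant that brings back the total number of parameters $d$. We remove these assumptions and this constant for quantum neural networks. Suppose that the output probabilities are trigonometric polynomials of degree $q$ in the parameters. For a fixed number of labels, we prove that the generalisation error on $n$ samples is uniformly of order at most
\[
\sqrt{\big(1+d_{\mathrm{eff}}+d\,\kappa^{-c/q}\big)\log(2q)/n}\, ,
\]
where $d_{\mathrm{eff}}$ is the effective dimension at any resolution $\kappa>1$ and $c>0$ depends only on the H\"older exponent of the loss. For shallow circuits with local measurements $q$ is bounded, so the effective dimension at a resolution polynomial in $d$ replaces the parameter count entirely. We also show that the term $d_{\mathrm{eff}}\log(2q)$ is optimal, and that the remainder is necessary up to the value of $c$ and a factor depending only on $q$. The proof passes to complex parameters and compares two volume estimates for the graph of the model.
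\end{abstract}

\section{Introduction}
How much data a model needs depends on how many essentially different functions it can represent. The simplest estimate comes from counting parameters. For a quantum circuit with $d$ trainable gates and $n$ training samples, this gives a generalisation error of order $\sqrt{d\log d/n}$~\cite{caro22}; see also~\cite{carodatta}. The estimate is the same whether every parameter matters or nearly all of them are redundant.

The \emph{effective dimension}~\cite{berezniuk}, which has its roots in~\cite{rissanen}, uses the Fisher information to tell these situations apart. Abbas, Sutter, Zoufal, Lucchi, Figalli and Woerner~\cite{abbas} proposed it as a capacity measure for quantum neural networks and supported the proposal with a generalisation bound. Their theorem has two limitations. First, it requires the Fisher information matrix to have full rank and a Lipschitz logarithm, which rules out redundant parameters. Their variant without this assumption concerns a discretised model. Second, the failure probability carries a prefactor that, in their proof, is in general exponential in $d$. This adds a term of order $\sqrt{d/n}$ to the error, however small the effective dimension is.

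Subsequent bounds of this type also retain the parameter count. The bound for the local effective dimension~\cite{local} keeps both the assumptions and a dimensional prefactor. The two-scale effective dimension~\cite{datres} allows a degenerate Fisher information matrix, but it is at least $2d/3$ in the range where the bound holds, and the rate is $(\log n/n)^{3/8}$. Other approaches answer different questions. The rank of a quantum Fisher information matrix is related to generalisation in~\cite{haug} through counting arguments and numerical experiments. The PAC-Bayesian bounds in~\cite{rodriguez,xu} depend on norms of the learned parameters, and the one in~\cite{xu}, which contains a Fisher log-determinant, concerns a randomised predictor. The Fisher width~\cite{ky} gives local bounds in a fixed Fisher metric, and the Riemannian dimension of~\cite{lixu} is built from the layerwise features of a classical network. Bounds in terms of the data encoding~\cite{banchi,encoding} measure a different resource and are not comparable with ours.

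In this work, we show that the effective dimension of~\cite{abbas}, with its definition unchanged, can take the place of $d$ in a uniform bound. We make no assumption on the rank or regularity of the Fisher information. Instead we use that the outputs of a quantum neural network are trigonometric polynomials in its parameters. If their degree is $q$, then at resolution $\kappa$ the parameter count survives only in a remainder $d\kappa^{-c/q}$, which is negligible at resolution $d^{O(q)}$. We also prove that the exponent of this resolution must grow linearly with $q$.

The main step is a covering estimate for the range of a polynomial map whose Jacobian is close to having low rank. Estimates of this kind go back to Yomdin's quantitative Sard theorem~\cite{yomdin}. That theory applies to the near-critical set of an arbitrary polynomial map, and its explicit constants are exponential in the number of variables~\cite[Theorem~G]{lerario}. We assume that the large minors of the Jacobian are small on average over the whole domain, and obtain a covering number that does not involve the number of variables. The idea of counting separated points through the volume of a holomorphic graph and Lelong's inequality is due to Gromov~\cite{gromov}, in the context of complex dynamics. Our contribution is to weight this volume so that the inactive directions cost almost nothing.

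Section~\ref{sec_models} describes the models and their degree. Section~\ref{sec_geometry} recalls the effective dimension and states the generalisation bound, whose optimality is the subject of Section~\ref{sec_optimal}. All proofs are in the appendices.

\section{Quantum neural networks and their degree}\label{sec_models}
We consider circuits that process an input $x\in\cX$ and return a label $y$ from a finite set $\cY$ of size $s$. The trainable gates are Pauli rotations $\exp(-\ii\theta_jP/2)$, where $\theta\in\R^d$ and a parameter may be used more than once. All other operations are arbitrary quantum channels that may depend on $x$ but not on $\theta$. This allows for any feature map, for data re-uploading and for noise, and it includes the networks of~\cite{abbas}. A final measurement produces the label $y$ with probability $p(y|x;\theta)$.

A \emph{trigonometric polynomial of degree at most $q$} is a function $\theta\mapsto\sum_\omega c_\omega\ee^{\ii\omega\cdot\theta}$, where the sum runs over $\omega\in\Z^d$ with $\|\omega\|_1\le q$. The coefficients may be vectors.

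\begin{definition}
A model has \emph{degree at most $q$}, for an integer $q\geq1$, if $p(\cdot|x;\theta)$ is a probability distribution on $\cY$ for all $x\in\cX$ and $\theta\in\R^d$, and each function $\theta\mapsto p(y|x;\theta)$ is a trigonometric polynomial of degree at most $q$.
\end{definition}

Conjugation by a Pauli rotation is affine in $(\cos\theta_j,\sin\theta_j)$. Hence the degree of a quantum neural network is at most its number of rotations, a well-known fact~\cite{nakanishi}. It is often much smaller. If each measurement operator is a linear combination of few-qubit observables, then each term depends only on the rotations in its backward light cone, and $q$ can be taken to be the largest number of rotations in such a cone. For a variational circuit of bounded depth made of local gates, $q$ therefore stays bounded while $d$ grows with the number of qubits. The feature map in front of it may be arbitrarily deep.

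\section{Fisher information, effective dimension, and generalisation}\label{sec_geometry}
We follow the definitions of~\cite{abbas}. Throughout, $\Theta=[-1,1]^d$ and $\E_\theta$ denotes the uniform average over $\Theta$.

\subsection{The Fisher information}
The data are drawn from an unknown distribution on $\cX\times\cY$. The Fisher information matrix of the model, taken with respect to the input marginal of this distribution, is
\[
F(\theta)=\E_x\Big[\sum_{y\in\cY}\frac{\nabla p(y|x;\theta)\,\nabla p(y|x;\theta)^{\trans}}{p(y|x;\theta)}\Big]\in\R^{d\times d}\, ,
\]
where terms with $p(y|x;\theta)=0$ are omitted. It does not depend on how the data are labelled. For a model of degree at most $q$ we have $\tr F\le sq^2$ (Lemma~\ref{lem_trace}). We exclude the trivial case $\E_\theta\tr F=0$ and define the normalised matrix $\hat F:=d\,F/\E_\theta\tr F$.

\subsection{The effective dimension}
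\begin{definition}[\cite{berezniuk,abbas}]
Let $\gamma\in(0,1]$ and $m>1$ be such that the \emph{resolution} $\kappa_m:=\gamma m/(2\pi\log m)$ exceeds $1$. The \emph{effective dimension} $d_{\gamma,m}\geq0$ is defined by
\begin{equation}\label{eq_effdim}
\kappa_m^{\,d_{\gamma,m}/2}=\E_\theta\sqrt{\det\big(\id_d+\kappa_m\hat F(\theta)\big)}\, .
\end{equation}
\end{definition}
In~\cite{abbas}, $m$ is tied to the size of the training set. In our bound it is a free parameter.

\subsection{Generalisation error bounds}
Let $\mathrm P(\cY)$ be the set of distributions on $\cY$, and let $L:\mathrm P(\cY)\times\mathrm P(\cY)\to[-B/2,B/2]$ be a loss function. As in~\cite{abbas}, we assume that
\begin{equation}\label{eq_holder}
|L(p_1,p_3)-L(p_2,p_3)|\le M_2\,\mathrm{TV}(p_1,p_2)^\alpha
\end{equation}
for some $\alpha\in(0,1]$, where $\mathrm{TV}(p_1,p_2)=\frac12\|p_1-p_2\|_1$. Given i.i.d.\ samples $(x_i,y_i)_{i=1}^n$, the expected and empirical risks are
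\[
R(\theta):=\E\,L\big(p(\cdot|x;\theta),\delta_y\big)\qquad\text{and}\qquad R_n(\theta):=\frac1n\sum_{i=1}^nL\big(p(\cdot|x_i;\theta),\delta_{y_i}\big)\, .
\]
For an $M_1$-Lipschitz model such that $\hat F$ has full rank and $\|\nabla\log\hat F\|\le\Lambda$, the bound of~\cite[Theorem~3.2]{abbas} reads
\begin{equation}\label{eq_old}
\PP\Big(\sup_{\theta\in\Theta}|R(\theta)-R_n(\theta)|\ge\frac{4M}{\sqrt{\kappa_n}}\Big)\le c_{d,\Lambda}\,\kappa_m^{\,d_{\gamma,m}/2}\exp\Big(-\frac{16\pi M^2\log n}{B^2\gamma}\Big)\, ,
\end{equation}
with $m=n^{1/\alpha}$ and $M=M_1^\alpha M_2$.

\paragraph{A bound with absolute constants} Our main result is the following.

\begin{theorem}[Dimension-free generalisation bound]\label{thm_main}
There are absolute constants $C,c>0$ with the following property. Consider a model of degree at most $q$ with $d$ parameters and $s$ labels, and a loss with values in $[-B/2,B/2]$ that satisfies~\eqref{eq_holder}. For any $\gamma$ and $m$ with $\kappa_m>1$, set
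\[
d_\star:=\min\Big\{d,\ 1+d_{\gamma,m}+d\,\kappa_m^{-c\alpha/q}\Big\}\, .
\]
Then for all $n\in\N$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq_main}
\sup_{\theta\in\R^d}|R(\theta)-R_n(\theta)|\le Cs^2M_2\sqrt{\frac{d_\star\log(2q)}{\alpha n}}+B\sqrt{\frac{\log(2/\delta)}{n}}\, .
\end{equation}
In particular, if $\kappa_m\ge d^{\,q/(c\alpha)}$, then~\eqref{eq_main} holds with $2+d_{\gamma,m}$ in place of $d_\star$.
\end{theorem}

Appendix~\ref{app_main} contains the proof. The supremum runs over all of $\R^d$, although the Fisher information is only averaged over $\Theta$. There is also no condition relating $n$ to $m$ or $d$. For a fixed loss and label set, order $(1+d_{\gamma,m})\log(2q)/\eps^2$ samples suffice for error $\eps$ once the resolution is $d^{\,q/(c\alpha)}$, even when this is far fewer samples than there are parameters.

\begin{remark}[Comparison with earlier bounds]\label{rmk_compare}
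The proof also gives, for every $u>0$,
\begin{equation}\label{eq_tail}
\PP\Big(\sup_{\theta\in\R^d}|R(\theta)-R_n(\theta)|\ge u\Big)\le\ee\,(2q)^{C'd_\star}\exp\Big(-\frac{nu^2}{B^2}\Big)\, ,\qquad C':=\frac{4C^2s^4M_2^2}{\alpha B^2}\, .
\end{equation}
At $u=4M/\sqrt{\kappa_n}$, the last factor is the square of the exponential in~\eqref{eq_old}. The constant $c_{d,\Lambda}$ has disappeared, and the base $\kappa_m$, which grows with $n$, has become a quantity that does not. Moreover, $d_\star\le d$ and $q$ is at most the number of rotations. For fixed $s$, the bound~\eqref{eq_main} is therefore never worse in order than the parameter-counting rate of~\cite{caro22}.
\end{remark}

\begin{remark}[Scope]\label{rmk_scope}
Finite degree replaces the regularity assumptions behind~\eqref{eq_old}; it is not implied by them. Theorem~\ref{thm_main} covers every network of Section~\ref{sec_models}, but not every Lipschitz model. For deep circuits with a global measurement, $q$ can be as large as $d$, and the remainder is then small only at a very fine resolution. On the classical side, the theorem extends to polynomial networks with a logistic output (Appendix~\ref{app_classical}).
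\end{remark}

\section{Optimality of the bound}\label{sec_optimal}
In this section, $\cY=\{-1,1\}$ and $L=\mathrm{TV}-\frac12$, so that $B=M_2=\alpha=1$. The labels are uniformly random and independent of the inputs. We write $\mathcal E_n:=\E\sup_{\theta\in\Theta}|R(\theta)-R_n(\theta)|$.

\begin{theorem}[Lower bounds]\label{thm_lower}
There is an absolute constant $c'>0$ such that the following holds whenever $\kappa_m\ge d\ge4$.
\begin{enumerate}
\item[(a)] For all integers $q\ge1$ and $1\le r\le d$, there are a quantum neural network with $d$ parameters and degree at most $q$, and an input distribution, such that
\[
d_{\gamma,m}\le3r\qquad\text{and}\qquad\mathcal E_n\ge c'\sqrt{\frac{r\log(2q)}{n}}\quad\text{for all }n\ge r(1+\log q)\, .
\]
\item[(b)] For every integer $q\ge3$, there are such a network and an input distribution with
\[
d_{\gamma,m}\le7\qquad\text{and}\qquad\mathcal E_n\ge c'\sqrt{\frac{d\,\kappa_m^{-8/q}}{q\,n}}\quad\text{for all }n\ge d\, .
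\]
\end{enumerate}
\end{theorem}

The networks are constructed in Appendix~\ref{app_lower}. Together with the expectation bound~\eqref{eq_expectation} behind Theorem~\ref{thm_main}, part~(a) determines the worst case up to absolute constants. If $\kappa_m\geq d^{\,q/c}$ and $n\ge r(1+\log q)$, the largest value of $\mathcal E_n$ among networks of degree at most $q$ with $d_{\gamma,m}\le3r$ is of order $\sqrt{r\log(2q)/n}$.

Part~(b) shows that a fine resolution is needed. For fixed $q\ge9$ and $d\le\kappa_m\le d^{\,q/9}$, the effective dimension can stay bounded while $\sqrt n\,\mathcal E_n$ grows as a power of $d$. The resolution at which the effective dimension alone controls generalisation is thus $d^{\Theta(q)}$ for fixed large $q$ and growing $d$.

\section{Conclusion}
We have shown that the effective dimension bounds the generalisation error of quantum neural networks with no assumption on the Fisher information and no dimensional constant. The price is a resolution $d^{O(q)}$, which is polynomial for shallow circuits with local measurements and cannot be avoided.

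Several questions remain. We have not optimised $C$ and $c$, and the values that our proof gives are far from practical. It would be useful to know the best exponent in the remainder, and whether the factor $1/q$ in Theorem~\ref{thm_lower}(b) can be removed. We also do not know the correct dependence on the number of labels, or whether a comparable result holds for classical networks with sigmoidal activations.

\appendix
\section{Estimates for trigonometric polynomials}\label{app_trig}
We write $|\cdot|$ for the Euclidean norm. Let $P$ be a trigonometric polynomial of degree at most $Q$ with values in $\CC^N$, and let $\|P\|_\infty:=\sup_{\R^d}|P|$. For $\theta,v\in\R^d$, the function $\zeta\mapsto P(\theta+\zeta v)$ is entire, has exponential type at most $Q\|v\|_\infty$, and is bounded by $\|P\|_\infty$ on the real axis. The inequalities of Bernstein and Phragm\'en--Lindel\"of~\cite[Chapters~6 and~11]{boas}, applied to its inner product with a unit vector, give
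\begin{equation}\label{eq_bernstein}
|\partial_vP(\theta)|\le Q\|v\|_\infty\|P\|_\infty\qquad\text{and}\qquad|P(\theta+\ii v)|\le\ee^{Q\|v\|_\infty}\|P\|_\infty\, .
\end{equation}
Let $\cN(f,\eps)$ be the least number of closed balls of radius $\eps$ that cover $f(\R^d)$. If $f$ has degree at most $q$ and $\|f\|_\infty\le1$, a grid on the torus and~\eqref{eq_bernstein} yield
\begin{equation}\label{eq_counting}
\cN(f,\eps)\le\lceil\pi q/\eps\rceil^d\le(5q/\eps)^d\qquad\text{for }\eps\in(0,1]\, .
\end{equation}

\begin{lemma}\label{lem_trace}
A model of degree at most $q$ satisfies $\tr F(\theta)\le sq^2$ for all $\theta$.
\end{lemma}
\begin{proof}
Let $p=p(y|x;\cdot)$ and $|v|=1$. Applying~\eqref{eq_bernstein} twice to $p-\frac12$ gives $|\partial_v^2p|\le q^2/2$. Hence $0\le p(\theta)+t\,\partial_vp(\theta)+q^2t^2/4$ for all $t\in\R$, so $|\nabla p|^2\le q^2p$. Summing over $y$ proves the claim.
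\end{proof}

The next lemma is an inequality of Nikolskii type, proved by the standard orthonormal basis argument.

\begin{lemma}\label{lem_nikolskii}
There is an absolute constant $C_0$ such that every trigonometric polynomial $P$ of degree at most $Q$, with $Q\ge1$, satisfies $\|P\|_\infty\le\big(C_0(1+d/Q)\big)^Q\,\E_\theta|P|$.
\end{lemma}
\begin{proof}
By taking inner products with unit vectors, we may assume that $P$ is scalar. Consider first a trigonometric polynomial $\phi$ in one variable of degree at most $l$, where $l\ge1$. Let $\rho=2/(2l+1)$, $t_0\in[-1,-1+\rho]$ and $t_j=t_0+j\rho$ for $0\le j\le2l$. The function $\ee^{\ii lt}\phi(t)$ is a polynomial of degree at most $2l$ in $\ee^{\ii t}$, and $|\ee^{\ii t_j}-\ee^{\ii t_k}|\ge\frac45\rho|j-k|$. On the unit circle, the $j$th Lagrange polynomial for these nodes is therefore bounded by
\[
\frac{(5/(2\rho))^{2l}}{j!\,(2l-j)!}\le\frac{(5/\rho)^{2l}}{(2l)!}\le(5\ee/2)^{2l}\le47^l\, ,
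\]
where we used $(k+1)^k\le\ee^kk!$. Thus $\|\phi\|_\infty\le47^l\sum_j|\phi(t_j)|$. Averaging over $t_0$ and using $2l+1\le3^l$ gives $\|\phi\|_\infty\le141^l\cdot\frac12\int_{-1}^1|\phi|$.

Now orthonormalise $1,\ee^{\ii t},\ee^{-\ii t},\ee^{2\ii t},\dots$ in $L^2([-1,1],\di t/2)$ to obtain $\phi_0=1,\phi_1,\phi_{-1},\phi_2,\dots$ Each $\phi_l$ has degree at most $|l|$, so $\|\phi_l\|_\infty\le141^{|l|}$. The products $\prod_j\phi_{\omega_j}(\theta_j)$ with $\|\omega\|_1\le Q$ form an orthonormal basis of the trigonometric polynomials of degree at most $Q$. Each is bounded by $141^Q$, and there are at most $\binom{2d+Q}{Q}\le(2\ee(1+d/Q))^Q$ of them. With $C_0=2\ee\cdot141^2$, the Cauchy--Schwarz inequality gives
\[
\|P\|_\infty^2\le\big(C_0(1+d/Q)\big)^Q\,\E_\theta|P|^2\le\big(C_0(1+d/Q)\big)^Q\,\|P\|_\infty\,\E_\theta|P|\, .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm_main}}\label{app_main}
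We first prove two volume estimates for complex parameters. We then combine them into a covering bound, and finally apply this bound to the outputs of the model on the training inputs.

For a $d\times d$ matrix $A$ and $S\subseteq\{1,\dots,d\}$, let $A_S$ be the principal submatrix indexed by $S$, and let $\sigma_k(A):=\sum_{|S|=k}\det A_S$. This is the $k$th elementary symmetric polynomial of the eigenvalues, so it is monotone on positive semidefinite matrices. We repeatedly use the expansion
\begin{equation}\label{eq_expansion}
\det\big(\diag(a_1,\dots,a_d)+A\big)=\sum_S\det A_S\prod_{j\notin S}a_j\, .
\end{equation}

\subsection{Two volume estimates}
Let $\cZ:=\CC/2\pi\Z$, and let $\di z$ denote Lebesgue measure on $\cZ^d$. Fix $\beta\in(0,1]$ and put
\[
H:=2\log(3/\beta)\, ,\qquad\Omega:=\{z\in\cZ^d:\|\mathrm{Im}\,z\|_\infty\le H\}\, .
\]
On $\cZ$ we define the weights
\[
w(\zeta):=\exp\big(-\beta|\sin(\zeta/2)|^2\big)\qquad\text{and}\qquad a(\zeta):=\tfrac\beta4|\cos(\zeta/2)|^2\, .
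\]
The map $\zeta\mapsto\sqrt\beta\sin(\zeta/2)$ from $\CC/4\pi\Z$ to $\CC$ is two-to-one and has Jacobian $a$. Together with $w\le1$, this gives
\begin{equation}\label{eq_masses}
\frac1\pi\int_\cZ wa=1\qquad\text{and}\qquad\frac1\pi\int_{|\mathrm{Im}\,\zeta|\le H}w\le4H\, .
\end{equation}
Let $f:\cZ^d\to\CC^N$ be a trigonometric polynomial with Jacobian matrix $f'$, and let $G:=f'^*f'$. For $0\le k\le d$, define a measure on $\Omega$ by
\[
\di\nu_k^f:=\pi^{-d}\prod_{j=1}^dw(z_j)\sum_{|S|=k}\det G_S(z)\prod_{j\notin S}\Big(a(z_j)+\frac\beta4\Big)\,\di z\, .
\]

We need the following form of Lelong's classical monotonicity theorem; see~\cite[Chapter~III, \S5]{demailly}. We include the short proof.

\begin{lemma}\label{lem_lelong}
Let $X\subseteq\cZ^d$ be open, and let $U:X\to[0,\infty)$ be smooth with compact sublevel sets. Suppose that $U$ vanishes only at $z^0$, that $\log U$ is plurisubharmonic on $X\setminus\{z^0\}$, and that $U(z^0+\zeta)=\zeta^*A\zeta+O(|\zeta|^3)$ with $A$ positive definite. Then
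\[
\pi^{-d}\int_X\ee^{-U}\det(\partial_j\bar\partial_kU)\,\di z\ge1\, .
\]
\end{lemma}
\begin{proof}
The determinant is nonnegative because $U=\ee^{\log U}$ is plurisubharmonic. Let $V(t)$ be its integral over $\{U<t\}$, and let $\di^c=\ii(\bar\partial-\partial)$. For a regular value $t>0$, Stokes' theorem gives
\[
4^dd!\,V(t)=\int_{U=t}\di^cU\wedge(\di\di^cU)^{d-1}=t^d\int_{U=t}\di^c\log U\wedge(\di\di^c\log U)^{d-1}\, ,
\]
since $\di U$ restricts to zero on the level set. Between two regular values $t_1<t_2$, the last integral increases by $\int_{t_1<U<t_2}(\di\di^c\log U)^d\ge0$. The expansion at $z^0$ shows that $V(t)/t^d\to\pi^d/d!$ as $t\to0$. By Sard's theorem, $V(t)\ge\pi^dt^d/d!$ for almost every $t$. The integral in the statement equals $\int_0^\infty\ee^{-t}V(t)\,\di t\ge\pi^d$.
\end{proof}

The first estimate says that the measures $\nu_k^f$, which do not depend on $\theta$, place mass near every value $f(\theta)$.

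\begin{lemma}[Lower volume estimate]\label{lem_lower}
For all $\theta\in\R^d$ and $t>0$,
\[
\sum_{k=0}^dt^k\int_\Omega\ee^{-t|f(z)-f(\theta)|^2}\,\di\nu_k^f\ge\ee^{-3\beta d}\, .
\]
\end{lemma}
\begin{proof}
Let $u(\zeta):=|\sin(\zeta/2)|^2$ and $\chi:=-(2+1/\beta)\log(1-\beta^2u)$, defined where $u<\beta^{-2}$. On the set $X:=\{z\in\cZ^d:u(z_j-\theta_j)<\beta^{-2}\text{ for all }j\}$, consider
\[
U(z):=\sum_{j=1}^d\chi(z_j-\theta_j)+t\,|f(z)-f(\theta)|^2\, .
\]
For $\zeta=\zeta_1+\ii\zeta_2$ we have
\begin{equation}\label{eq_sincos}
|\sin(\zeta/2)|^2=\sinh^2(\zeta_2/2)+\sin^2(\zeta_1/2)\, ,\qquad|\cos(\zeta/2)|^2=\sinh^2(\zeta_2/2)+\cos^2(\zeta_1/2)\, .
\end{equation}
Thus $u(\zeta)<\beta^{-2}$ implies $\ee^{|\zeta_2|/2}\le1+2/\beta\le3/\beta$, and so $X\subseteq\Omega$. Since $\Omega$ is compact and $U\to\infty$ at the boundary of $X$, the sublevel sets of $U$ are compact. The function $U$ vanishes only at $\theta$, where it has the required expansion. Expanding the logarithm in $\chi$ writes $U$ locally as a uniformly convergent sum of squared moduli of holomorphic functions, so $\log U$ is plurisubharmonic. Lemma~\ref{lem_lelong} and~\eqref{eq_expansion} now give
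\begin{equation}\label{eq_applied}
1\le\pi^{-d}\int_X\ee^{-t|f(z)-f(\theta)|^2}\sum_St^{|S|}\det G_S\prod_{j\in S}\ee^{-\chi(z_j-\theta_j)}\prod_{j\notin S}\big(\ee^{-\chi}\partial\bar\partial\chi\big)(z_j-\theta_j)\,\di z\, .
\end{equation}
A direct calculation shows that $\partial\bar\partial\chi=(1+2\beta)(1-\beta^2u)^{-2}a$. Since $(1-\beta^2u)^{1/\beta}\le w$, we obtain $\ee^{-\chi}\le w$ and $\ee^{-\chi}\partial\bar\partial\chi\le\ee^{2\beta}wa$. By~\eqref{eq_sincos}, a real shift of the argument multiplies $w$ by at most $\ee^\beta$ and increases $a$ by at most $\beta/4$. Hence
\[
\ee^{-\chi(z_j-\theta_j)}\le\ee^{3\beta}w(z_j)\qquad\text{and}\qquad\big(\ee^{-\chi}\partial\bar\partial\chi\big)(z_j-\theta_j)\le\ee^{3\beta}w(z_j)\Big(a(z_j)+\frac\beta4\Big)\, .
\]
Inserting these bounds into~\eqref{eq_applied} proves the lemma.
\end{proof}

The second estimate bounds each term of this sum using only the degree.

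\begin{lemma}[Upper volume estimate]\label{lem_upper}
If $f$ has degree at most $q$, then for all $v\in\CC^N$, $t>0$ and $0\le k\le d$,
\[
t^k\int_\Omega\ee^{-t|f(z)-v|^2}\,\di\nu_k^f\le(2\ee q)^k\,\ee^{\beta Hd}\, .
\]
\end{lemma}
\begin{proof}
The case $k=0$ follows from~\eqref{eq_masses}, so let $k\ge1$. We use two classical facts about an irreducible complex affine variety $W$ of dimension $d$. By B\'ezout's inequality, if $W$ is the common zero set of some polynomials, then $\deg W$ is at most the product of their degrees~\cite{heintz}. Moreover, the $2d$-dimensional volume of $W$ inside a ball of radius $\rho$ is at most $\deg W\cdot\pi^d\rho^{2d}/d!$~\cite[Chapter~3]{chirka}. Integrating the latter bound over $\rho$ gives $\pi^{-d}\int_W\ee^{-|\cdot|^2}\le\deg W$.

\emph{Step 1: maps into $\CC^k$.} Let $g:\cZ^d\to\CC^k$ have degree at most $q$. For $\tau>0$, the map
\[
\Phi(z):=\Big(\big(\sqrt\beta\sin(z_j/2)\big)_{j\le d},\ \big(\tau\cos(z_j/2)\big)_{j\le d},\ g(z)\Big)
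\]
is a bijection from $(\CC/4\pi\Z)^d$ onto an irreducible variety $W\subset\CC^{2d+k}$, namely the graph of a polynomial map over a product of $d$ conics. This polynomial map has degree at most $2q$, because $\ee^{\pm\ii z_j}=(\cos(z_j/2)\pm\ii\sin(z_j/2))^2$. Hence $\deg W\le2^d(2q)^k$. By the area formula,
\[
\pi^{-d}\int_{(\CC/4\pi\Z)^d}\ee^{-|\Phi|^2}\det(\Phi'^*\Phi')\,\di z\le2^d(2q)^k\, .
\]
The integrand is $2\pi$-periodic in each variable, so passing to $\cZ^d$ cancels the factor $2^d$. We use $\Phi'^*\Phi'\ge\diag(a(z_j))+g'^*g'$, keep the terms with $|S|=k$ in~\eqref{eq_expansion}, and let $\tau\to0$. By monotone convergence,
\begin{equation}\label{eq_bezout}
\pi^{-d}\int_{\cZ^d}\ee^{-|g|^2}\prod_jw(z_j)\sum_{|S|=k}\det(g'^*g')_S\prod_{j\notin S}a(z_j)\,\di z\le(2q)^k\, .
\end{equation}

Next, expand the products $\prod_{j\notin S}(a(z_j)+\beta/4)$ in the definition of $\nu_k^g$, and group the terms by the set $I$ of indices that contribute $\beta/4$. For fixed $(z_j)_{j\in I}$, the map $g$ has degree at most $q$ in the other variables, so~\eqref{eq_bezout} applies in those variables. By~\eqref{eq_masses}, the integral over each $z_j$ with $j\in I$ then contributes at most $\beta H$. Summing over $I$ gives
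\begin{equation}\label{eq_target_k}
\int_\Omega\ee^{-|g|^2}\,\di\nu_k^g\le(2q)^k(1+\beta H)^d\, .
\end{equation}

\emph{Step 2: a random projection.} Let $\Pi$ be a $k\times N$ matrix of independent standard complex Gaussians. We claim that for all $J\in\CC^{N\times k}$ and $h\in\CC^N$,
\begin{equation}\label{eq_projection}
\E\big[|\det\Pi J|^2\,\ee^{-|\Pi h|^2}\big]\ge k!\,\det(J^*J)\,\ee^{-(k+1)|h|^2}\, .
\end{equation}
We may assume that $J$ has rank $k$ and, by unitary invariance, that its range is spanned by the first $k$ coordinate vectors. Then $|\det\Pi J|^2=|\det\Pi_0|^2\det(J^*J)$, where $\Pi_0$ consists of the first $k$ columns of $\Pi$ and $\E|\det\Pi_0|^2=k!$. Reweight the law of $\Pi$ by $|\det\Pi_0|^2/k!$. This weight is homogeneous of degree $2k$, so the mean of $\tr\Pi_0^*\Pi_0$ becomes $k^2+k$. By unitary invariance, the mean of $\Pi_0^*\Pi_0$ becomes $(k+1)\id_k$. The other columns remain standard Gaussian and independent of $\Pi_0$. The reweighted mean of $|\Pi h|^2$ is therefore at most $(k+1)|h|^2$, and Jensen's inequality gives~\eqref{eq_projection}.

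Finally, apply~\eqref{eq_target_k} to $g=\sqrt{t/(k+1)}\;\Pi(f-v)$ and average over $\Pi$. For each $z$ and $S$, use~\eqref{eq_projection} with $J$ the columns of $f'(z)$ indexed by $S$ and $h=\sqrt{t/(k+1)}\,(f(z)-v)$. This yields
\[
\frac{k!}{(k+1)^k}\,t^k\int_\Omega\ee^{-t|f-v|^2}\,\di\nu_k^f\le(2q)^k(1+\beta H)^d\, ,
\]
and the lemma follows from $(k+1)^k\le\ee^kk!$.
\end{proof}

\subsection{From small minors to covering numbers}
\begin{lemma}[Dimension-free covering bound]\label{lem_cover}
There is an absolute constant $C_1\ge5$ with the following property. Let $f:\R^d\to\R^N$ be a trigonometric polynomial of degree at most $q$ with $\|f\|_\infty\le1$, and let $G=f'^*f'$. Let $r\in\{1,\dots,d\}$ and $\eps\in(0,1]$, and set $\xi:=\eps^2\big(\frac{r}{2d}\big)^{C_1q}$. If
\begin{equation}\label{eq_hyp}
\E_\theta\sqrt{\sigma_k(G(\theta))}\le(\xi/d)^{k/2}\qquad\text{for all }r<k\le d\, ,
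\end{equation}
then $\cN(f,\eps)\le(C_1q/\eps)^{2r}$.
\end{lemma}
\begin{proof}
Extend $f$ to $\cZ^d$, write $\nu_k=\nu_k^f$, and choose
\[
\beta:=(r/d)^2\qquad\text{and}\qquad t:=8r(12+\log q)/\eps^2\, .
\]
Then $\ee^H=9(d/r)^4$ and $\beta d\le r$. Also $\beta Hd\le4r$, because $2\rho\log(3/\rho^2)\le4$ for $\rho\in(0,1]$.

\emph{Step 1: the terms with $k>r$ are negligible.} Let $P_k$ be the vector of all $k\times k$ minors of $f'$. It is a trigonometric polynomial of degree at most $kq$, and $|P_k|^2=\sigma_k(G)$ on $\cZ^d$ by the Cauchy--Binet formula. For $k>r$, Lemma~\ref{lem_nikolskii} and~\eqref{eq_hyp} give
\begin{equation}\label{eq_supminor}
\|P_k\|_\infty\le(2C_0d/r)^{kq}(\xi/d)^{k/2}\, .
\end{equation}
By~\eqref{eq_bernstein}, for all $z\in\Omega$ and $|S|=k$,
\[
\det G_S(z)\le|P_k(z)|^2\le(\Gamma\xi/d)^k\, ,\qquad\text{where }\Gamma:=\big(18C_0(d/r)^5\big)^{2q}\, .
\]
There are $\binom dk\le(\ee d/r)^k$ such sets $S$. Using~\eqref{eq_masses}, we find
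\[
t^k\nu_k(\Omega)\le(1+\beta H)^d\Big(\frac{4\ee H\Gamma\xi t}{r}\Big)^k\le\ee^{4r}\Big(32\ee\,(12+\log q)\,H\,\Gamma\,\Big(\frac r{2d}\Big)^{C_1q}\Big)^k\, .
\]
Since $2d/r\ge2$, each of $32\ee(12+\log q)$, $H$ and $\Gamma$ is at most an absolute power of $(2d/r)^q$. For a large enough absolute constant $C_1$, the last bracket is therefore at most $\ee^{-8}$, and
\begin{equation}\label{eq_high}
\sum_{k>r}t^k\nu_k(\Omega)\le2\ee^{4r-8(r+1)}\le\tfrac13\ee^{-3r}\, .
\end{equation}

\emph{Step 2: every value carries mass.} Let $\nu:=\sum_{k\le r}t^k\nu_k$ and fix $\theta\in\R^d$. By Lemma~\ref{lem_lower} and~\eqref{eq_high},
\[
\int_\Omega\ee^{-t|f-f(\theta)|^2}\,\di\nu\ge\tfrac23\ee^{-3r}\, .
\]
Let $A_\theta:=\{z\in\Omega:|f(z)-f(\theta)|<\eps/2\}$. Lemma~\ref{lem_upper}, with $t/2$ in place of $t$, gives
\begin{align*}
\int_{\Omega\setminus A_\theta}\ee^{-t|f-f(\theta)|^2}\,\di\nu
&\le\ee^{-t\eps^2/8}\int_\Omega\ee^{-\frac t2|f-f(\theta)|^2}\,\di\nu\\
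&\le\ee^{-r(12+\log q)}\,\ee^{4r}\sum_{k\le r}(4\ee q)^k\le2\,(4\ee^{-7})^r\le\tfrac13\ee^{-3r}\, .
\end{align*}
Consequently $\nu(A_\theta)\ge\frac13\ee^{-3r}$.

\emph{Step 3: packing.} Every $A_\theta$ lies in $A:=\{z\in\Omega:|f(z)|\le2\}$. Lemma~\ref{lem_upper}, with $v=0$ and $r$ in place of $t$, gives
\[
\nu(A)\le\ee^{4r}\int_\Omega\ee^{-r|f|^2}\,\di\nu\le\ee^{8r}\sum_{k\le r}(2\ee qt/r)^k\le2\ee^{8r}(2\ee qt/r)^r\, .
\]
If $|f(\theta)-f(\theta')|>\eps$, then $A_\theta$ and $A_{\theta'}$ are disjoint. An $\eps$-separated subset of $f(\R^d)$ therefore has at most
\[
6\,\ee^{11r}\Big(\frac{16\ee q(12+\log q)}{\eps^2}\Big)^r\le(C_1q/\eps)^{2r}
\]
elements, provided that $C_1$ is large enough. A maximal such subset is an $\eps$-cover.
\end{proof}

\subsection{From covering numbers to generalisation}\label{app_assemble}
We can now prove Theorem~\ref{thm_main}. Write $\kappa=\kappa_m$ and define
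\[
\eta:=\frac{sq^2}{\sqrt\kappa}\, ,\qquad b:=\frac{\alpha}{(2C_1+4)q}\, ,\qquad r:=\big\lceil\max\{2d_{\gamma,m},\,2d\eta^b\}\big\rceil\, ,\qquad r':=\min\{r,d\}\, .
\]
Since $(sq^2)^b\le2s$, the choice $c:=1/(4C_1+8)$ gives $r'\le4s\,d_\star$.

\emph{Step 1: minors of the Fisher information.} By~\eqref{eq_expansion} and Lemma~\ref{lem_trace}, we have $\det(\id_d+\kappa\hat F)\ge(\kappa d/(sq^2))^k\sigma_k(F)$. For $k\ge2d_{\gamma,m}$, the definition~\eqref{eq_effdim} thus implies
\begin{equation}\label{eq_fisher_minors}
\E_\theta\sqrt{\sigma_k(F)}\le\kappa^{k/4}\Big(\frac{sq^2}{\kappa d}\Big)^{k/2}=(\eta/d)^{k/2}\, .
\end{equation}

\emph{Step 2: passing to the sample.} For a label $y$, let $f_y(\theta):=n^{-1/2}\big(p(y|x_i;\theta)\big)_{i=1}^n$. This map has degree at most $q$ and $\|f_y\|_\infty\le1$. Its Gram matrix is $G_y=\frac1n\sum_iv_iv_i^\trans$ with $v_i=\nabla p(y|x_i;\theta)$. We have $\E G_y\le F$, because $p\le1$ and $\nabla p=0$ wherever $p=0$. For i.i.d.\ vectors $u_1,\dots,u_k\in\R^k$, expanding the determinant shows that $\E\det(u_1,\dots,u_k)^2=k!\det\E[u_1u_1^\trans]$. With the Cauchy--Binet formula this gives, for each $\theta$,
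\[
\E\,\sigma_k(G_y)=\frac{k!}{n^k}\binom nk\sigma_k(\E G_y)\le\sigma_k(F)\, .
\]
By Jensen's inequality and~\eqref{eq_fisher_minors}, the random variable $Z_k:=\E_\theta\sqrt{\sigma_k(G_y)}$ satisfies $\E Z_k\le(\eta/d)^{k/2}$ for all $k>r$.

\emph{Step 3: entropy.} We claim that
\begin{equation}\label{eq_entropy}
\E\log\cN(f_y,\eps)\le3r'\eps^{-\alpha}\log(C_1q/\eps)\qquad\text{for all }\eps\in(0,1]\, .
\end{equation}
Let $\lambda:=r/(2d)$. If $r\ge d$ or $\eps^\alpha<\lambda$, then $d\le r'\eps^{-\alpha}$ and the claim follows from~\eqref{eq_counting}. Otherwise $\lambda<1/2$ and $\eps\ge\lambda^{1/\alpha}$. From $\eta\le\lambda^{1/b}$ we obtain
\[
\sqrt\eta\le\lambda^{(C_1+2)q/\alpha}\le\eps^2\lambda^{C_1q}\qquad\text{and}\qquad\eta^{1/4}\le\lambda\, .
\]
By Markov's inequality, the probability that $Z_k>(\sqrt\eta/d)^{k/2}$ for some $k>r$ is at most $\sum_{k\ge2}\eta^{k/4}\le\lambda$. Outside this event, $f_y$ satisfies~\eqref{eq_hyp} and Lemma~\ref{lem_cover} applies. On this event we use~\eqref{eq_counting}. Hence $\E\log\cN(f_y,\eps)\le(2r+\lambda d)\log(C_1q/\eps)$, which proves~\eqref{eq_entropy}.

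\emph{Step 4: chaining.} Let $\cN_L(u)$ be the covering number, at radius $u$, of the loss functions $(x,y)\mapsto L(p(\cdot|x;\theta),\delta_y)$, $\theta\in\R^d$, in the empirical $L^2$ norm. Let $\Delta:=R-R_n$. Symmetrisation and Dudley's entropy bound~\cite[Chapters~11 and~13]{blm} state that
\[
\E\sup_\theta|\Delta(\theta)-\Delta(0)|\le\frac{C_2}{\sqrt n}\,\E\int_0^\infty\sqrt{\log\cN_L(u)}\,\di u
\]
for an absolute constant $C_2$. By~\eqref{eq_holder}, the integrand vanishes for $u\ge M_2$.

Suppose that $f_y(\theta)$ and $f_y(\theta')$ lie in a common ball of radius $\eps$ for every $y$. The total variation distance between the two predictions then has empirical $L^2$ norm at most $s\eps$. By~\eqref{eq_holder} and Jensen's inequality, the two losses are within $M_2(s\eps)^\alpha\le sM_2\eps^\alpha$ of each other. Thus $\cN_L(sM_2\eps^\alpha)\le\prod_y\cN(f_y,\eps)$. Substituting $u=sM_2\rho$ and using~\eqref{eq_entropy} at $\eps=\rho^{1/\alpha}$, we get
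\[
\E\int_0^\infty\sqrt{\log\cN_L(u)}\,\di u\le sM_2\int_0^1\sqrt{\frac{3sr'}{\rho}\Big(\log(C_1q)+\frac1\alpha\log\frac1\rho\Big)}\,\di\rho\le C_3\,s^2M_2\sqrt{\frac{d_\star\log(2q)}{\alpha}}
\]
for an absolute constant $C_3$. Since $\E|\Delta(0)|\le B/(2\sqrt n)$, we conclude with $C:=C_2C_3$ that
\begin{equation}\label{eq_expectation}
\mu:=\E\sup_\theta|\Delta(\theta)|\le Cs^2M_2\sqrt{\frac{d_\star\log(2q)}{\alpha n}}+\frac{B}{2\sqrt n}\, .
\end{equation}

Changing one sample changes $\sup_\theta|\Delta(\theta)|$ by at most $B/n$. The bounded differences inequality~\cite[Theorem~6.2]{blm} gives
\[
\PP\Big(\sup_\theta|\Delta(\theta)|\ge u\Big)\le\exp\big(-2n(u-\mu)_+^2/B^2\big)\, .
\]
This proves~\eqref{eq_main}, because $\frac12+\sqrt{\frac12\log(1/\delta)}\le\sqrt{\log(2/\delta)}$. It also proves~\eqref{eq_tail}, because $(u-\mu)_+^2\ge u^2/2-\mu^2$ and $2n\mu^2/B^2\le1+C'd_\star\log(2q)$. \qed

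\subsection{Classical polynomial networks}\label{app_classical}
Let $p(\pm1|x;\theta)=1/(1+\ee^{\mp g_x(\theta)})$, where each $g_x$ is an algebraic polynomial of total degree at most $q$ with $|g_x|\le1$ on $\Theta$. Then Theorem~\ref{thm_main} holds with $s=2$ and the supremum taken over $\Theta$. We run the proof with the single map $f:=n^{-1/2}(g_{x_i})_{i=1}^n$, which suffices because the logistic function is $1$-Lipschitz. Two changes are needed.

First, $F=\E_x[p(1-p)\nabla g_x\nabla g_x^\trans]$ with $\frac16\le p(1-p)\le\frac14$. Markov's inequality on the unit ball of a real normed space~\cite{sarantopoulos} gives $\|\nabla g_x\|_1\le q^2$ on $\Theta$. Hence $\tr F\le q^4/4$ and $\E[f'^*f']\le6F$. The conclusion of Step~2 in Appendix~\ref{app_assemble} then holds with $\eta=2q^4/\sqrt\kappa$, and we still have $(2q^4)^b\le2s$.

Second, the proof of Lemma~\ref{lem_nikolskii} applies to algebraic polynomials, with suprema over $\Theta$, if we use the normalised Legendre polynomials, which are bounded by $\sqrt{2l+1}$. So~\eqref{eq_hyp} implies~\eqref{eq_supminor} on $\Theta$. The map $z\mapsto f(\cos z_1,\dots,\cos z_d)$ is a trigonometric polynomial of degree at most $q$ that sends $\R^d$ onto $f(\Theta)$. Its minors are those of $f$ multiplied by products of sines, so it also satisfies~\eqref{eq_supminor}. This is the only consequence of~\eqref{eq_hyp} used in Lemma~\ref{lem_cover}, and the rest of the proof applies to this map unchanged.

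\section{Proof of Theorem~\ref{thm_lower}}\label{app_lower}
Write $\kappa=\kappa_m$ and $p(y|x;\theta)=(1+y\,g_x(\theta))/2$. Then $R=0$, $R_n=-\frac1{2n}\sum_iy_ig_{x_i}$, and in both constructions $F=\E_x[\nabla g_x\nabla g_x^\trans/(1-g_x^2)]$ for almost every $\theta$. Both use the fact that applying $\mathrm{RY}(\varphi)$ to $|0\rangle$ a total of $l$ times and measuring $\sigma_x$ gives a sign with mean $\sin(l\varphi)$. Parameters that we do not mention act on qubits that are never read. We start with a standard consequence of shattering.

\begin{lemma}\label{lem_shatter}
Suppose that $K$ inputs each have probability $\rho\ge1/(2K)$. Suppose also that for every choice of signs $\tau_x$ there is a $\theta\in\Theta$ with $\tau_xg_x(\theta)\ge1/6$ on these inputs and $g_x(\theta)=0$ on all others. Then $\mathcal E_n\ge\frac1{34}\sqrt{K/n}$ for all $n\ge1/\rho$.
\end{lemma}
\begin{proof}
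For each of the $K$ inputs let $Z_x:=\sum_{i:x_i=x}y_i$. Then $\sup_\theta|R_n|\ge\frac1{12n}\sum_x|Z_x|$. We have $\E Z_x^2=n\rho$ and $\E Z_x^4\le n\rho+3(n\rho)^2\le4(n\rho)^2$. H\"older's inequality gives $\E|Z_x|\ge(\E Z_x^2)^{3/2}/(\E Z_x^4)^{1/2}\ge\frac12\sqrt{n\rho}$, and the claim follows.
\end{proof}

\paragraph{Part (a)} We use the classical shattering property of lacunary sines. Let $l:=\lfloor\log_{10}q\rfloor$. The input $x=(j,k)$ is uniform on $\{1,\dots,r\}\times\{0,\dots,l\}$, and $g_{(j,k)}(\theta):=\sin(10^k\theta_j)$. This model has degree at most $q$. It is realised with one qubit for each pair $(j,k)$, the input selecting the qubit that is read.

For almost every $\theta$, the matrix $F$ is a fixed multiple of the projection onto the first $r$ coordinates. Hence $\kappa^{d_{\gamma,m}}=(1+\kappa d/r)^r\le\kappa^{3r}$.

Given signs $\tau_0,\dots,\tau_l$, we construct nested intervals $I_k\subset[-1,1]$ such that $10^kI_k$ is a translate of $\tau_k[0.2,1]$ by an element of $2\pi\Z$. Start with $I_0=\tau_0[0.2,1]$. The interval $10^{k+1}I_k$ has length $8>2\pi+0.8$, so $I_{k+1}$ exists. On $I_l$ we have $\tau_k\sin(10^k\varphi)\ge\sin(0.2)>1/6$ for all $k$. Doing this for each $j$ shows that Lemma~\ref{lem_shatter} applies with $K=r(l+1)$ and $\rho=1/K$. Since $\frac13\log(2q)\le l+1\le1+\log q$, part~(a) follows.

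\paragraph{Part (b)} Set
\[
l:=\Big\lfloor\frac{q-1}2\Big\rfloor\ge\frac q4\, ,\qquad N:=\Big\lfloor\frac{d-1}2\Big\rfloor\ge\frac d4\, ,\qquad K:=\Big\lfloor\frac Nl\,\kappa^{-2/l}\Big\rfloor\, .
\]
If $K=0$, then $d\kappa^{-8/q}/q<4$ and the network of part~(a) with $r=1$ and degree $1$ suffices. Otherwise $l\le N$ and $d\kappa^{-8/q}/(8q)\le K\le N$.

We use $1+N+K\le d$ parameters, called $\vartheta\in\R$, $\varphi\in\R^N$ and $\psi\in\R^K$. The input is $0$ with probability $1/2$, and otherwise uniform on $\{1,\dots,K\}$. Define
\[
h:=\frac1N\sum_{j=1}^N\sin(2\varphi_j)\, ,\qquad g_0:=\sin\vartheta\, ,\qquad g_x:=\tfrac12h^l\sin\psi_x\quad(1\le x\le K)\, .
\]
The degree is at most $2l+1\le q$. A sign with mean $h$ is obtained by reading a uniformly random one of $N$ qubits. On input $x\geq1$, the network outputs the product of $l$ independent such signs, a sign with mean $\sin\psi_x$, and a sign with mean $1/2$. Taking $\vartheta=0$, $\varphi_j=\pi/4$ and $\psi_x=\pm1$ shows that Lemma~\ref{lem_shatter} applies with $\rho=1/(2K)$. This gives the lower bound on $\mathcal E_n$ for $n\ge d\ge2K$.

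It remains to bound the effective dimension. Let $E_\vartheta$ and $E_\psi$ be the projections onto the $\vartheta$ and $\psi$ coordinates. The input $0$ contributes $\frac12E_\vartheta$ to $F$, so $\hat F\le2dF$. For the other inputs $|g_x|\le\frac12$. Using $(u+v)(u+v)^\trans\le2uu^\trans+2vv^\trans$, we get
\[
F\le\frac12E_\vartheta+\frac{l^2}3\nabla h\nabla h^\trans+\frac{h^{2l}}{3K}E_\psi\, .
\]
The three terms act on orthogonal subspaces, and $|\nabla h|^2\le4/N\le16/d$. Therefore
\[
\det(\id_d+\kappa\hat F)\le(1+\kappa d)(1+11\kappa l^2)\Big(1+\frac{\kappa d}Kh^{2l}\Big)^K\, .
\]
Under $\E_\theta$, the terms $\sin(2\varphi_j)$ are independent, symmetric and bounded by $1$. Comparison with Gaussian moments gives $\E_\theta h^{2k}\le(2k-1)!!/N^k\le(k/N)^k$. By Minkowski's inequality and the choice of $K$,
\[
\E_\theta\Big(1+\frac{\kappa d}Kh^{2l}\Big)^K\le\Big(1+\frac{\kappa d}K\Big(\frac{lK}N\Big)^l\Big)^K\le\ee^{d/\kappa}\le\ee\, .
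\]
Since $2l\le d\le\kappa$ and $\kappa\ge4$, we conclude that
\[
\kappa^{d_{\gamma,m}}\le\E_\theta\det(\id_d+\kappa\hat F)\le\ee\,(1+\kappa^2)(1+3\kappa^3)\le\kappa^7\, .
\]
This proves part~(b). \qed

\end{document}
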